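\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{{\sf T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\normal}{{\sf N}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\all}{{\rm all}}
\newcommand{\sep}{{\rm sep}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Compressing the Dataset or Compressing the Images:\\
Exact Storage Laws for Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mentzer and Montanari proposed a scaling law for models trained on lossily compressed images, and used it to tune a given codec under a storage budget. We ask what the best codec and the best learner can achieve. We study linear regression with Gaussian features, which are compressed without seeing the labels. The labels are kept exactly.

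For $d$ isotropic features, unit signal variance and noise variance $\tau^2$, we prove that the least storage that allows excess test error $\eps$, with no limit on the number of samples, is
\[
\tfrac{d^2}{2}\big[\log(1/\eps)+\tau^2(1/\eps-1)\big]+o(d^2)
\]
nats as $d\to\infty$. A polynomial-time encoder comes within any fixed tolerance of this limit. The formula is a special case of a law for features with several scales, which gives the exact leading constant for the Gaussian version of Mentzer and Montanari's multiscale model.

In the isotropic model with $\tau>0$ and $o(d^2)$ samples, we also find the exact limiting error of the best codec that compresses each image separately, as a function of sample size and file size. A single compression level is optimal among these codecs. However, at small $\eps$ they need more storage than a codec for the whole dataset, by a factor that diverges as $\tau\to0$, even though the images are independent. Both converses rest on a lemma that reduces arbitrary learners to linear ones, with an error that does not depend on the sample size.
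\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A fixed amount of storage can hold a few accurate training images or many coarse ones. Mentzer and Montanari \cite{MM} studied this choice through the law
\begin{align}\label{eq:MM}
\text{excess test error}\approx A\,n^{-\alpha}+B\,L^{-\beta},
\end{align}
where $n$ is the number of images and $L$ is the size of each file. They fitted it to vision tasks with JPEG XL, and proved it in a linear model for one pipeline: truncate the multiscale coefficients, then run ridge regression. Minimizing \eqref{eq:MM} at fixed storage $s=nL$ selects a compression level for that pipeline.

Such a law cannot tell us how far the pipeline is from the best possible one. The experiments of \cite{MM} suggest that there is room to improve, since randomizing the compression level helped on one task. Three questions remain.
\begin{enumerate}
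\item What is the least storage that permits a given test error?
\item If each image has its own file, what are the best codec and compression level? Should the level vary across images?
\item Is anything lost by giving each image its own file?
\end{enumerate}
Rates up to constant factors do not settle these questions, because competing codecs may differ only by such factors. We give exact answers in Gaussian linear regression.

\subsection{Summary of results}

As with JPEG XL, our encoder does not see the labels: the images are archived first, and the task arrives later. (An encoder that saw the whole labeled dataset could simply store a trained model.) We place no restriction on the learner. Logarithms are natural and storage is measured in nats.

The results are simplest for images with $d\to\infty$ independent standard Gaussian coordinates, a unit regression vector with unknown direction, and Gaussian label noise of variance $\tau^2$. Write the storage as $s=\sigma d^2$ and the excess test error as $\eps\in(0,1)$.

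\paragraph{Compressing the dataset.} Over all encoders and all sample sizes, the least $\sigma$ is
\begin{align}\label{eq:all}
\sigma_\all(\eps)=\frac12\Big[\log\frac1\eps+\tau^2\Big(\frac1\eps-1\Big)\Big].
\end{align}
It is attained whenever $n/d\to\infty$, and can be approached in polynomial time. For $\tau=0$ it has a simple reading. Describing one trained model to accuracy $\eps$ takes $(d/2)\log(1/\eps)$ nats, so an archive that serves every task costs as much as $d$ trained models.

\paragraph{Compressing the images.} Suppose that each image is encoded separately, $\tau>0$ and $n=o(d^2)$. Then the least $\sigma$ is
\begin{align}\label{eq:sep}
\sigma_\sep(\eps)=\frac12\Big(\frac1\eps-1\Big)\inf_{c>0}\;c\,\Big[\eps+\frac{\tau^2+e^{-c}}{1-e^{-c}}\Big].
\end{align}
Here $c/2$ is the number of nats per coordinate. It is optimal to compress all stored images at one level, with a codec designed for mean squared error, and then run ridge regression. The best level depends only on the fraction of label variance that the trained model explains. We also determine the best error when $n/d$ is prescribed.

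\paragraph{The gap.} As $\eps\to0$, the ratio $\sigma_\sep/\sigma_\all$ tends to a limit that exceeds one and is at least $1+\log(1/\tau^2)$. For example, at $\tau^2=\eps=0.01$ we have $\sigma_\all\approx2.80$ and $\sigma_\sep\approx6.57$.

\paragraph{Several scales.} Suppose that coordinate $j$ contributes variance $\lambda_j$ to the label. The counterpart of \eqref{eq:all} is the lower convex envelope, over $a_j\ge0$, of the pairs
\begin{align}\label{eq:param}
s=\frac{\tau^2}{2}\sum_j a_j+\frac12\sum_{j,k}\log(1+a_j\lambda_k),
\qquad
\eps=\sum_j\frac{\lambda_j}{1+a_j\lambda_j}.
\end{align}
The number $a_j$ is the precision gained about the $j$-th regression coefficient. The first term in $s$ pays for overcoming label noise, and the second pays for suppressing interference among the coefficients. We prove non-asymptotic upper and lower bounds in terms of this envelope. In the multiscale model of \cite{MM} with Gaussian features, they match up to a factor $1+o(1)$ as $s\to\infty$, uniformly over bounded noise levels, including $\tau=0$.

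\subsection{Related work}

Estimation from compressed observations goes back at least to Zhang and Berger \cite{ZB}. The closest results concern correlations between variables held by two parties. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} found the sharp minimax constant for a single correlation. For a $d$-dimensional feature vector, Hadar and Shayevitz \cite{HS} achieved squared error of order $d^2/s$ as $s\to\infty$, by selecting samples that lie near the coordinate axes. Sahasranand and Tyagi \cite{ST} studied testing and estimation in this setting, and used a shared random codebook to form a linear combination of the labels. Our encoder builds on both ideas. Rahmani, Yassaee and Aref \cite{RYA} proved finite-sample bounds for covariance estimation from split features, tight up to logarithmic factors. These works do not determine the error at storage $\sigma d^2$, and to our knowledge \eqref{eq:all}--\eqref{eq:param} are new as laws for this problem.

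Specific quantized regression procedures are analyzed in \cite{HiS,ZTLZ}, and compression of a fitted model in \cite{SPG}. Ordentlich and Polyanskiy \cite{OP} found the exact rate-distortion function for multiplying Gaussian matrices. It has a critical rate below which time sharing is optimal, as our law for separate files can. In their problem, however, coding the vectors separately loses nothing. The expression \eqref{eq:all} also appears as Oohama's sum rate for the Gaussian CEO problem with infinitely many agents \cite{Oo}. We know no reduction between the two problems.

Our converse uses pinning, the idea that revealing a few random observations simplifies a posterior distribution \cite{Mo,RT}. We combine it with an entropy bound based on Stein kernels. Bounds of this kind that involve Fisher information appear in \cite{LNP}. Ours follows the transport argument that Serre \cite{Se} used for divergence-free positive tensors. Conditional central limit theorems for random projections were proved in \cite{Re}. We need a version that remains useful when the observation has arbitrarily large dimension.

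\section{Storage laws in a stylized model}

\subsection{Set up}

An image is a vector $z$ whose coordinates are divided into finitely or countably many blocks, of dimensions $d_0,d_1,\dots$. In \cite{MM}, block $\ell$ contains the coefficients at scale $\ell$. Since encoders are arbitrary, we may standardize the coordinates and absorb their variances into the regression vector. Unless stated otherwise, the coordinates of $z$ are independent $\normal(0,1)$ variables.

Let $X$ have independent images $z_1,\dots,z_n$ as its rows, and denote its columns by $x_j\in\reals^n$. The labels are
\[
y=Xw+\tau\zeta,\qquad \zeta\sim\normal(0,I_n),\quad\tau\ge0,
\]
with $X,w,\zeta$ independent. The blocks $w^{(\ell)}$ are independent and uniform on spheres, with $\|w^{(\ell)}\|^2=e_\ell>0$ and $\sum_\ell e_\ell<\infty$. Put $\rho_\ell=e_\ell/d_\ell$, and put $\lambda_j=\rho_\ell$ for every coordinate $j$ in block $\ell$. Thus $w$ has covariance $\Lambda=\diag(\lambda_j)$. We single out two cases.
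\begin{itemize}
\item The \emph{isotropic model} has one block, with $d_0=d$ and $e_0=1$.
\item The \emph{multiscale model} has $d_\ell=q^\ell$ and $e_\ell\asymp q^{-\beta\ell}$, for an integer $q\ge2$ and $\beta>0$. This $\beta$ is the exponent of the same name in \cite[Theorem 1]{MM}.
\end{itemize}

The encoder and the learner know the model parameters and share a random seed $V$, independent of $(X,w,\zeta)$. A \emph{format} maps $(X,V)$ to a binary string $M$ in a prefix-free set, which may depend on $V$. Its storage is $\log2$ times the expected length of $M$. A learner is any measurable function $\hat w(M,V,y)$. Its test error on an uncompressed image is $\tau^2+\E\|\hat w-w\|^2$. We study
\[
\cE(n,s)=\inf\big\{\E\|\hat w-w\|^2:\ \text{the format has storage at most }s\big\}.
\]
A format is \emph{separate} if $M=(M_1,\dots,M_n)$, where each $M_i$ is a prefix-free encoding of $(z_i,V)$. This allows different codecs for different images, random or content-dependent compression levels, and empty files. Write $\cE_\sep(n,s)$ for the infimum over separate formats.

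For Gaussian images, these quantities are unchanged if we take the worst case over $w$ with the given block norms. Indeed, the seed can be used to rotate each block at random.

\subsection{Compressing the dataset}

Define
\begin{align}
\kappa(a)&=\tau^2a+\sum_k\log(1+a\lambda_k),\nonumber\\
F(\mu)&=\sum_j\min_{a\ge0}\Big\{\kappa(a)+\frac{\mu\lambda_j}{1+a\lambda_j}\Big\},
\qquad R(s)=\sup_{\mu>0}\frac{F(\mu)-2s}{\mu}.\label{eq:R}
\end{align}
The function $R$ is the envelope of \eqref{eq:param}. For a finite nonempty set $S$ of blocks, let $\kappa_S,F_S,R_S$ be the same functions with all sums restricted to these blocks. Also put
\[
d_S=\min_{\ell\in S}d_\ell,\qquad \rho_S=\max_{\ell\in S}\rho_\ell,\qquad v_S=\tau^2+\sum_{\ell\in S}e_\ell .
\]

\begin{theorem}\label{thm:main}
Let $s>0$ and $s^+=s+\log(1+s)+4$.
\begin{enumerate}
\item[$(a)$] For every set $J$ of at most $n-3$ coordinates,
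\[
\cE(n,s^+)\le\frac{n}{n-|J|-2}\bigg[R(s)+\sum_j\min\Big\{\lambda_j,\frac{\tau^2+\sum_{k\notin J}\lambda_k}{n}\Big\}\bigg].
\]
\item[$(b)$] Let $S$ be a finite nonempty set of blocks, let $1\le K\le d_S/2$ be an integer, and put $\eta=K/d_S$. For every $n$,
\[
\cE(n,s)\ge(1-\eta)^2R_S\Big(\frac{s}{(1-\eta)^2}\Big)-5|S|\rho_S-\frac{24\,s\rho_S^2}{Kv_S}.
\]
\item[$(c)$] If the images have any distribution with $\E zz^\sT=I$, then $\inf_n\cE(n,s^+)\le R(s)$.
\end{enumerate}
\end{theorem}

Part $(a)$ is an additive law like \eqref{eq:MM}, with a term that depends on the total storage in place of $BL^{-\beta}$. Part $(c)$ shows that Gaussian images are asymptotically the hardest to store whenever the bounds match. They do match in both of our models.

\begin{corollary}\label{cor:iso}
In the isotropic model, fix $\tau\ge0$ and $\eps\in(0,1)$, and let $s=\sigma_\all(\eps)d^2$. As $d\to\infty$, uniformly in $n$,
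\[
\eps-O(d^{-1/2})\le\cE(n,s)\le\eps+O\Big(\frac dn+\frac{\log d}{d^2}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:multi}
In the multiscale model, as $s\to\infty$, uniformly for $\tau$ in any bounded interval $[0,\tau_0]$,
\[
\inf_n\cE(n,s)=(1+o(1))R(s),\qquad R(s)\asymp s^{-\beta/2}+(\tau^2/s)^{\beta/(\beta+2)}.
\]
\end{corollary}

The exponent $\beta/(\beta+2)$ is familiar from distributed nonparametric regression \cite{ZL}. The point of Corollary \ref{cor:multi} is the asymptotic equality. It holds throughout the transition to noiseless labels, where the double sum in \eqref{eq:param} is of leading order.

The format that attains these limits does not reconstruct any image. It stores a noisy version $B$ of the matrix that maps labels to a ridge estimate, and training consists of computing $\hat w=By$. The noise in $B$ is shaped so that it has little effect on $BX$. This shaping involves all the images at once, but it can be done efficiently.

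\begin{proposition}\label{prop:poly}
In the isotropic model, fix $\tau\ge0$, $\eps\in(0,1)$ and $\delta>0$. There is an integer $C$ such that, for $n=Cd$ and all large $d$, some format of storage at most $(\sigma_\all(\eps)+\delta)d^2$ achieves excess error at most $\eps+\delta$. Encoding and training take an expected $d^{O(1)}$ operations on real numbers, with an exponent that depends on $\tau,\eps,\delta$.
\end{proposition}

\subsection{Compressing the images}

For $x\in[0,1]$ and $c\ge0$, define
\[
h_x(c)=\frac{1-e^{-c}}{\tau^2+x+(1-x)e^{-c}}.
\]

\begin{theorem}\label{thm:sep}
In the isotropic model with fixed $\tau>0$, let $d\to\infty$ with
\[
s/d^2\to\sigma\in(0,\infty),\qquad n/d\to\alpha\in(0,\infty],\qquad n=o(d^2).
\]
Then $\cE_\sep(n,s)$ converges to the unique solution $\eps\in(0,1)$ of
\begin{align}\label{eq:fixed}
\frac1\eps-1=2\sigma\sup_{c>0,\ c\ge2\sigma/\alpha}\frac{h_\eps(c)}{c}.
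\end{align}
The limit is approached by storing $(2\sigma/c+o(1))d$ images, each with mean squared distortion $e^{-c}$ per coordinate, and running ridge regression, where $c$ approaches the supremum.
\end{theorem}

The condition $n=o(d^2)$ says that the average file size $L=s/n$ diverges. Taking $\alpha=\infty$ gives \eqref{eq:sep}.

To find the best level, put $t=(\tau^2+\eps)/(1-\eps)$. The trained model explains a fraction $1/(1+t)$ of the label variance, and
\begin{align}\label{eq:logistic}
(1-\eps)h_\eps(c)=\frac{1+t}{t+e^{-c}}-1 .
\end{align}
This is a logistic curve through the origin. It is convex for $c<\log(1/t)$ and concave afterwards. Hence $h_\eps(c)/c$ increases up to a point $c_*$ and then decreases. If $t\ge1$, then $c_*=0$. Otherwise $c_*$ is the positive root of
\[
(1+t)\,c\,e^{-c}=(1-e^{-c})(t+e^{-c}).
\]
So if the model explains at most half of the variance, one should keep every available image, however coarse. If it explains more, one should discard images rather than go below $c_*/2$ nats per coordinate. No other assignment of levels to images improves the limit.

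Finally, as $\eps\to0$,
\[
\frac{\sigma_\sep(\eps)}{\sigma_\all(\eps)}\longrightarrow\frac1{\tau^2}\inf_{c>0}\frac{c(\tau^2+e^{-c})}{1-e^{-c}}.
\]
Since $c/(1-e^{-c})\ge\max\{1,c\}$, the infimum exceeds $\tau^2$. It is also at least $\inf_c(\tau^2c+e^{-c})\ge\tau^2(1+\log(1/\tau^2))$. This proves the gap stated in the introduction.

\subsection{Linear learners suffice}\label{sec:linear}

Given an arbitrary file, the pair $(w,y)$ need not be Gaussian, so the best learner need not be linear in $y$. This is the main obstacle to both converses. We remove it by showing the learner a few random projections of the images.

Fix $S$ and $K$ as in Theorem \ref{thm:main}$(b)$. For each $\ell\in S$, draw an independent uniformly random orthonormal basis $u_{\ell,1},\dots,u_{\ell,d_\ell}$ of block $\ell$. Let $\cF_k$ be the $\sigma$-field generated by
\begin{itemize}
\item the file and the seed $(M,V)$;
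\item the blocks of $X$ and $w$ outside $S$;
\item the pairs $(u_{\ell,i},Xu_{\ell,i})$ for $\ell\in S$ and $i\le k$.
\end{itemize}
In each block of $S$, choose an orthonormal basis of the complement of the $k$ revealed directions, as a function of these directions. Let $X'$ consist of the columns of $X$ in these bases. Let $\Lambda'$ be diagonal, with entries $\lambda'_j=e_\ell/(d_\ell-k)$ in block $\ell$.

The matrix $X'$ is standard Gaussian and independent of the last two items above. The chain rule therefore gives
\begin{align}\label{eq:info}
I(X';\cF_k)\le I(X;M,V)\le s .
\end{align}
Write
\[
\cL_\Lambda(X,B)=\|(BX-I)\Lambda^{1/2}\|_F^2+\tau^2\|B\|_F^2
\]
for the excess error of the linear learner $\hat w=By$, given $X$ and $B$.

\begin{lemma}\label{lem:lin}
Suppose that a format of storage at most $s$ and some learner achieve excess error $\eps$. Then there are an integer $0\le k<K$ and an $\cF_k$-measurable matrix $B$ such that
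\[
\E\cL_{\Lambda'}(X',B)\le\eps+5|S|\rho_S+\frac{24\,s\rho_S^2}{Kv_S}.
\]
\end{lemma}

The error terms do not involve $n$, and they remain finite at $\tau=0$. All proofs are in Appendix \ref{app}.

\section{Discussion}

In the isotropic model, our results support the approach of \cite{MM} as long as each image has its own file. A codec that is optimal for squared error, run at one well-chosen level, cannot be improved to leading order. The benefit of random levels observed in \cite{MM} must therefore come from something outside this setting, such as several scales, a nonlinear task, or a suboptimal codec or learner. A further gain is available only by compressing the images together.

The model has clear limits. The tasks are linear, the lower bounds require Gaussian features, and the cost of storing labels is not counted. We have not tested dataset-level formats on real images.

Two questions remain open within the model. We do not know the exact value of $\cE(n,s)$ when $n/d$ stays bounded. We also do not know the analogue of Theorem \ref{thm:sep} for several scales, which would decide whether mixing compression levels helps there. Lemma \ref{lem:lin} applies to both questions.

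\appendix

\section{Omitted proofs}\label{app}

\subsection{An entropy bound}

\begin{lemma}\label{lem:stein}
Let $U\in\reals^N$ be centered, with a density and covariance $\Omega$. Let $A$ be an integrable random positive semidefinite matrix on the same probability space. Suppose that
\begin{align}\label{eq:stein}
\E\langle U,\nabla\varphi(U)\rangle=\E\tr\big(A\nabla^2\varphi(U)\big)
\end{align}
for all smooth $\varphi$ with bounded first and second derivatives. Then
\[
\KL\big(U\,\|\,\normal(0,\Omega)\big)\le\log\det\Omega-\E\log\det A .
\]
\end{lemma}

\begin{proof}
By a linear change of variables, assume $\Omega=I$. We may also assume $\E\log\det A>-\infty$. Let $p$ be the density of $U$ and $p_0$ the standard Gaussian density.

By the theorems of Brenier and McCann \cite{Mc}, there is a convex $\varphi$ with $\nabla\varphi(U)\sim\normal(0,I)$ and
\[
p(U)=p_0(\nabla\varphi(U))\det\nabla^2\varphi(U)\quad\text{almost surely},
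\]
where $\nabla^2\varphi$ is the Alexandrov Hessian. Since $\E\|U\|^2=\E\|\nabla\varphi(U)\|^2=N$, this gives
\begin{align}\label{eq:MA}
\E\log\det\nabla^2\varphi(U)=\KL(p\|p_0).
\end{align}

For large $r$, the function $\varphi_r(u)=\inf_v\{\varphi(v)+r\|u-v\|\}$ is finite, convex and $r$-Lipschitz. It agrees with $\varphi$ near every point of differentiability where $\|\nabla\varphi\|<r$. In particular, $\|\nabla\varphi_r(U)\|\le\|\nabla\varphi(U)\|$ almost surely.

Apply \eqref{eq:stein} to mollifications of $\varphi_r$. Their gradients are bounded by $r$, their Hessians are positive semidefinite, and both converge almost everywhere. Dominated convergence and Fatou's lemma give
\[
\E\tr(A\nabla^2\varphi_r(U))\le\E\langle U,\nabla\varphi_r(U)\rangle\le\E\big[\|U\|\,\|\nabla\varphi(U)\|\big]\le N .
\]
Letting $r\to\infty$ and using Fatou's lemma again, we get $\E\tr(A\nabla^2\varphi(U))\le N$. For positive definite $A$ and $H$ we have $\tr(AH)\ge N+\log\det A+\log\det H$. Take $H=\nabla^2\varphi(U)$ and use \eqref{eq:MA}.
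\end{proof}

\subsection{Proof of Lemma \ref{lem:lin}}

The contribution to $y$ of the blocks outside $S$ is $\cF_0$-measurable, so we subtract it. In this proof, $X$ and $w$ contain only the blocks in $S$.

Let $P_{\ell,k}$ be the projection onto the span of $\{u_{\ell,i}:i>k\}$. For $0\le k\le K$, define
\[
\Lambda_k=\sum_{\ell\in S}\frac{e_\ell P_{\ell,k}}{d_\ell-k},\qquad
W=\begin{pmatrix}I\\X\end{pmatrix},\qquad
\Omega_k=\E[W\Lambda_kW^\sT\mid\cF_k]+\begin{pmatrix}\Lambda_0&0\\0&\tau^2I_n\end{pmatrix}.
\]
Note that $\|\Lambda_k\|_{\rm op}\le2\rho_S$. For $k<K$, define
\[
w_k=\sum_{\ell\in S}\sqrt{e_\ell}\,u_{\ell,k+1},\qquad y_k=Xw_k+\tau\zeta,\qquad U_k=(w_k+g,\;y_k),
\]
where $g\sim\normal(0,\Lambda_0)$ is independent of everything else. The vector $w_k$ has the law of $w$ and is independent of $(X,M,V)$. The given learner therefore shows that
\begin{align}\label{eq:mmse}
\E\big\|w_k-\E[w_k\mid y_k,\cF_k]\big\|^2\le\eps\qquad\text{for every }k<K.
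\end{align}

\paragraph{Step 1: the next covariance is a Stein kernel.}
Given $\cF_k$ and $X$, the vectors $u_{\ell,k+1}$ are independent and uniform on the unit spheres of the ranges of the $P_{\ell,k}$. Hence, given $\cF_k$, the vector $U_k$ is centered with covariance $\Omega_k$. It has a density even when $\tau=0$, because \eqref{eq:info} implies that $X'$ has a conditional density.

Let $u$ be uniform on the unit sphere of an $m$-dimensional subspace with projection $P$, where $m\ge2$. The spherical Laplacian of a smooth function $f$ integrates to zero, that is,
\[
(m-1)\,\E\langle u,\nabla f(u)\rangle=\E\tr\big((P-uu^\sT)\nabla^2f(u)\big).
\]
Apply this to each $u_{\ell,k+1}$, with $m=d_\ell-k$, and apply Gaussian integration by parts to $(g,\zeta)$. We obtain
\[
\E[\langle U_k,\nabla\varphi(U_k)\rangle\mid\cF_k]
=\E\Big[\tr\Big(\big(W\Lambda_{k+1}W^\sT+\diag(\Lambda_0,\tau^2I_n)\big)\nabla^2\varphi(U_k)\Big)\Bigm|\cF_k\Big].
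\]
The vector $U_k$ is determined by $\cF_{k+1}$ and the independent variables $(g,\zeta)$. We may thus replace the matrix multiplying the Hessian by its conditional expectation $\Omega_{k+1}$. Lemma \ref{lem:stein}, applied conditionally on $\cF_k$, yields
\begin{align}\label{eq:Hk}
H_k:=\E\,\KL\big({\rm Law}(U_k\mid\cF_k)\,\|\,\normal(0,\Omega_k)\big)\le\E\log\det\Omega_k-\E\log\det\Omega_{k+1}.
\end{align}

\paragraph{Step 2: the total decrease is small.}
For every $k\le K$ we have $\E\Omega_k=\diag(2\Lambda_0,v_SI_n)$. By Jensen's inequality,
\begin{align}\label{eq:up}
\E\log\det\Omega_k\le\log\det(2\Lambda_0)+n\log v_S .
\end{align}

For a lower bound, the upper left block of $\Omega_k$ is $\Lambda_k+\Lambda_0$, whose determinant is at least $2^{-k|S|}\det(2\Lambda_0)$. Put $\hat X=\E[X\mid\cF_k]$. Since $\Lambda_k(\Lambda_k+\Lambda_0)^{-1}\Lambda_k\preceq\Lambda_k$, the Schur complement of this block dominates
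\[
\Delta_k=\tau^2I_n+\E[(X-\hat X)\Lambda_k(X-\hat X)^\sT\mid\cF_k]=\tau^2I_n+\sum_j\lambda'_jC_j ,
\]
where $C_j$ is the conditional covariance of the column $x'_j$ of $X'$.

The Gaussian law maximizes entropy at given covariance, so $\E\log\det C_j\ge-2I(x'_j;\cF_k)$. The columns are independent, so \eqref{eq:info} gives $\sum_jI(x'_j;\cF_k)\le s$. Finally, $\tau^2+\sum_j\lambda'_j=v_S$. Concavity of $\log\det$ now gives
\[
\E\log\det(\Delta_k/v_S)\ge\sum_j\frac{\lambda'_j}{v_S}\,\E\log\det C_j\ge-\frac{4s\rho_S}{v_S}.
\]
Consequently
\begin{align}\label{eq:low}
\E\log\det\Omega_k\ge\log\det(2\Lambda_0)+n\log v_S-k|S|\log2-\frac{4s\rho_S}{v_S}.
\end{align}
By \eqref{eq:up} and \eqref{eq:low}, all terms in \eqref{eq:Hk} are finite. Summing \eqref{eq:Hk} over $k<K$, we find an index $k$ with
\begin{align}\label{eq:goodk}
H_k\le|S|\log2+\frac{4s\rho_S}{Kv_S}.
\end{align}

\paragraph{Step 3: the posterior mean is nearly linear.}
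Under $\normal(0,\Omega_k)$, the first component given that the second equals $y$ has law $\normal(By,C)$. Here $B$ and $C$ are $\cF_k$-measurable, the range of $B$ lies in that of $\Lambda_k$, and $C\preceq\Lambda_k+\Lambda_0\preceq3\rho_SI$.

Any law with mean $m$ has divergence at least $\|m-By\|^2/(6\rho_S)$ from $\normal(By,C)$. Since $g$ is centered and independent, the chain rule for divergence gives
\[
\E\big\|\E[w_k\mid y_k,\cF_k]-By_k\big\|^2\le6\rho_SH_k .
\]
By \eqref{eq:mmse} and orthogonality, $\E\|w_k-By_k\|^2\le\eps+6\rho_SH_k$. When $B$ is written in the bases that define $X'$, the left side equals $\E\cL_{\Lambda'}(X',B)$. The claim follows from \eqref{eq:goodk} and $6\log2<5$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Part $(b)$.}
We first treat linear learners. Suppose that $X$ is standard Gaussian with finitely many columns. We claim that every random matrix $B$ satisfies
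\begin{align}\label{eq:linconv}
2I(X;B)+\mu\,\E\cL_\Lambda(X,B)\ge F(\mu)\qquad\text{for all }\mu>0 .
\end{align}
Fix a value of $B$. Let $\mu BB^\sT$ have eigenvalues $a_j$, and let $p_{jk}$ be the square of the $k$-th coordinate of its $j$-th unit eigenvector. The matrix $(p_{jk})$ is doubly stochastic. Integrating over the independent columns of $X$ gives
\begin{align*}
-2\log\E_Xe^{-\mu\cL_\Lambda(X,B)/2}
&=\tau^2\sum_ja_j+\sum_k\Big\{\log\det(I+\lambda_k\mu BB^\sT)+\mu\lambda_k\big[(I+\lambda_k\mu BB^\sT)^{-1}\big]_{kk}\Big\}\\
&=\sum_{j,k}p_{jk}\Big\{\kappa(a_j)+\frac{\mu\lambda_k}{1+a_j\lambda_k}\Big\}\ \ge\ F(\mu).
\end{align*}
The Donsker--Varadhan inequality, applied to the law of $X$ given $B$, proves \eqref{eq:linconv}.

Now apply \eqref{eq:linconv} to the triple $(X',\Lambda',B)$ of Lemma \ref{lem:lin}. By \eqref{eq:info}, $I(X';B)\le s$. Each block in $S$ retains at least a fraction $1-\eta$ of its coordinates, and its variance per coordinate has not decreased. The function $F$ of this reduced model is therefore at least $(1-\eta)^2F_S$. Optimizing over $\mu$ proves $(b)$.

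\paragraph{From a channel to a format.}
We use the strong functional representation lemma \cite{LE}: if $(X,B)$ has mutual information $i<\infty$ bits, then $B$ can be realized as a function of $X$ and an independent seed $V$, with $H(B\mid V)\le i+\log_2(i+1)+4$ bits. A prefix code costs at most one more bit. Thus $I(X;B)\le s$ nats yields a format of storage at most $s^+$, and
\[
\cE(n,s^+)\le{\sf D}_n(s):=\inf\{\E\cL_\Lambda(X,B):I(X;B)\le s\}.
\]
The infimum is over channels from $X$ to matrices $B$ that are supported on a deterministic finite set of rows. The function ${\sf D}_n$ is finite, convex and nonincreasing. So for $s>0$,
\begin{align}\label{eq:dual}
{\sf D}_n(s)=\sup_{\mu>0}\frac{{\sf G}_n(\mu)-2s}{\mu},\qquad {\sf G}_n(\mu)=\inf\big\{2I(X;B)+\mu\,\E\cL_\Lambda(X,B)\big\}.
\end{align}

\paragraph{The channel.}
If $B$ has rows $b_j$, then $\cL_\Lambda(X,B)=\sum_j\cL_j(b_j)$, where
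\[
\cL_j(b)=\sum_k\lambda_k\big(\langle x_k,b\rangle-\mathbf 1_{j=k}\big)^2+\tau^2\|b\|^2 .
\]
Fix a finitely supported sequence $a_j\ge0$. Set $b_j=0$ when $a_j=0$. Given $X$, draw the other rows independently from
\begin{align}\label{eq:gibbs}
Q_j({\rm d}b)\propto e^{-\mu\cL_j(b)/2}P_j({\rm d}b),\qquad P_j=\normal\Big(0,\frac{a_j}{\mu n}I_n\Big).
\end{align}
Then $I(X;B)\le\sum_j\E\,\KL(Q_j\|P_j)$. With $\Sigma=X\Lambda X^\sT+\tau^2I_n$, a Gaussian integral gives
\begin{align}\label{eq:free}
2\KL(Q_j\|P_j)+\mu\,\E_{Q_j}\cL_j=\log\det\Big(I_n+\frac{a_j}{n}\Sigma\Big)+\mu r_j,
\qquad r_j=\min_b\Big\{\cL_j(b)+\frac n{a_j}\|b\|^2\Big\}.
\end{align}
By Sylvester's identity and Hadamard's inequality, the determinant is at most
\[
(1+a_j\tau^2/n)^n\prod_k\big(1+a_j\lambda_k\|x_k\|^2/n\big).
\]
Its expected logarithm is therefore at most $\kappa(a_j)$, by Jensen's inequality. So far this construction has used only $\E zz^\sT=I$.

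\paragraph{Part $(a)$.}
Put $\theta=n/(n-|J|-2)$ and $\nu=(\tau^2+\sum_{k\notin J}\lambda_k)/n$. Let $\Pi$ project onto the orthogonal complement of $\{x_k:k\in J\setminus\{j\}\}$. In the definition of $r_j$, try $b=t\,\Pi x_j/\|\Pi x_j\|^2$.

We have $\langle x_j,b\rangle=t$ and $\E\|b\|^2\le t^2\theta/n$. The other columns in $J$ are orthogonal to $b$, and the remaining columns are independent of it. Hence
\[
\E r_j\le\min_t\big\{\lambda_j(1-t)^2+t^2\theta(\nu+1/a_j)\big\}
\le\theta\Big[\frac{\lambda_j}{1+a_j\lambda_j}+\min\{\lambda_j,\nu\}\Big].
\]
The last step holds because $u\mapsto\lambda_ju/(\lambda_j+u)$ is concave and vanishes at zero. Since $\sum_j\lambda_j<\infty$, optimizing over finitely supported $(a_j)$ gives
\[
{\sf G}_n(\mu)\le F(\theta\mu)+\theta\mu\sum_j\min\{\lambda_j,\nu\}.
\]
Substituting in \eqref{eq:dual} proves $(a)$.

\paragraph{Part $(c)$.}
Try $b=tx_j/n$ instead. We have $\E[|z(j)|\,\|\Lambda^{1/2}z\|]<\infty$, where $z(j)$ is the $j$-th coordinate of $z$. The strong law of large numbers in Hilbert space thus shows that $\cL_j(b)+n\|b\|^2/a_j$ converges almost surely to $\lambda_j(1-t)^2+t^2/a_j$. Since $r_j\le\lambda_j$, it follows that $\limsup_n\E r_j\le\lambda_j/(1+a_j\lambda_j)$. Hence $\inf_n{\sf G}_n(\mu)\le F(\mu)$.

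The functions ${\sf D}_n$ decrease with $n$, since extra images can be ignored. Their limit is therefore convex, and it satisfies \eqref{eq:dual} with $\inf_n{\sf G}_n$ in place of ${\sf G}_n$. This limit is at most $R(s)$. \qed

\subsection{Proofs of Corollaries \ref{cor:iso} and \ref{cor:multi}}

\paragraph{The isotropic model.}
The substitution $x=1/(1+a/d)$ gives $F(\mu)=\min_{0<x\le1}\{2d^2\sigma_\all(x)+\mu x\}$. Since $\sigma_\all$ is strictly convex and decreasing, $R(\sigma_\all(x)d^2)=x$. Corollary \ref{cor:iso} follows from Theorem \ref{thm:main}$(a)$ with $J=\emptyset$ and Theorem \ref{thm:main}$(b)$ with $K=\lfloor\sqrt d\rfloor$. For $n\le d$ its upper bound is trivial. \qed

\paragraph{The multiscale model.}
All constants below are uniform in $\tau\le\tau_0$. Put
\[
C_m=\frac{\tau^2}{\rho_m}+d_m,\qquad s_m=d_mC_m\asymp\tau^2q^{(\beta+2)m}+q^{2m},\qquad\mu_m=\frac{C_m}{\rho_m}=\frac{s_m}{e_m}.
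\]
Summing geometric series gives $\kappa(1/\rho_m)=O(C_m)$. Whenever $m\in S$, we also have
\begin{align}\label{eq:klow}
\kappa(a)\ge\kappa_S(a)\ge C_m\log(1+a\rho_m).
\end{align}

We first find the order of $R$. Taking $a_j=1/\rho_m$ in blocks $\ell\le m$, and $a_j=0$ elsewhere, shows that $R(Cs_m)=O(e_m)$ for some constant $C$. Conversely, block $m$ alone gives $F(\mu_m)\ge s_m$, by \eqref{eq:klow} and $\log(1+x)+1/(1+x)\ge1$. Thus $R(s_m/4)\ge e_m/2$. Shifting $m$ by a constant, we conclude that $R(s)\asymp e_m$ whenever $s\asymp s_m$. This is the claimed order.

In particular $R(s/2)=O(R(s))$, so convexity gives $R(s-O(\log s))=(1+o(1))R(s)$. The upper bound on $\inf_n\cE(n,s)$ now follows from Theorem \ref{thm:main}$(c)$.

For the lower bound, choose $m$ with $s\asymp s_m$. Take any $\mu$ with $(F(\mu)-2s)/\mu\ge R(s)/2$. For every $s'$, the definition of $R$ gives $R(s)/2\le R(s')+2(s'-s)/\mu$. Taking $s'=s/2$, and then a large constant multiple of $s$, shows that $\mu\asymp\mu_m$.

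Fix a large integer $b$ and let $S=\{\ell:|\ell-m|\le b\}$. Let $a_\ell$ attain the minimum for block $\ell$ in $F_S(\mu)$. Comparison with $a=1/\rho_m$ gives $\kappa_S(a_\ell)=O(C_m)$. By \eqref{eq:klow}, $a_\ell\rho_m=O(1)$, and therefore $\kappa_S(a_\ell)\gtrsim C_m\rho_ma_\ell$. Comparison with $a=0$ gives $\kappa_S(a_\ell)\le\mu a_\ell\rho_\ell^2$. Hence $a_\ell=0$ unless $\ell\le m+O(1)$. These constants do not depend on $b$.

Put $\delta_b=bq^{-b}+q^{-\beta b}$. For $a=O(1/\rho_m)$ we have $\kappa(a)-\kappa_S(a)=O(\delta_bd_m)$. Bound $F(\mu)$ by using $a_\ell$ on $S$, the value $1/\rho_m$ on earlier blocks, and zero on later blocks. This gives
\[
F(\mu)\le F_S(\mu)+O(\delta_bs_m).
\]
Apply Theorem \ref{thm:main}$(b)$ with $K=\lfloor\sqrt{d_S}\rfloor$. For fixed $b$, we have $\eta\to0$ as $s\to\infty$. Since $s_m\rho_m^2=e_m(\tau^2+e_m)$ and $v_S\ge\tau^2+e_m$, the two error terms are $O_b(\rho_m+e_m/K)=o(e_m)$. Also $F(\mu)/\mu=O(e_m)$. Thus, for every $n$,
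\[
\cE(n,s)\ge\frac{F(\mu)-2s}{\mu}-\big(O(\delta_b)+o(1)\big)e_m .
\]
Optimize over $\mu$, let $s\to\infty$, and then let $b\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:sep}}

Multiply \eqref{eq:fixed} by $\eps$. The left side becomes $1-\eps$. The right side becomes a continuous nondecreasing function of $\eps$ that vanishes only at zero. So there is a unique solution, which we call $\eps_0$.

\paragraph{Upper bound.}
Fix an admissible $c$ and put $D=e^{-c}$. Use the channel in which $z_i$ is the sum of $\hat z_i\sim\normal(0,(1-D)I_d)$ and an independent $\normal(0,DI_d)$ vector. By \cite{LE}, storing $\hat z_i$ takes $cd/2+O(\log d)$ nats. We can therefore store $(2\sigma/c+o(1))d$ images.

Their labels follow a linear model in $\hat z_i$ with noise variance $\tau^2+D$. Optimally tuned ridge regression has error
\[
\E\tr\Big(dI+\sum_i\frac{\hat z_i\hat z_i^\sT}{\tau^2+D}\Big)^{-1}.
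\]
By the Marchenko--Pastur law, this converges to the solution of $1/\eps-1=(2\sigma/c)h_\eps(c)$. The infimum of these solutions over admissible $c$ is $\eps_0$.

\paragraph{Lower bound, step 1: a convex function.}
Let $c_*$ be the point defined after \eqref{eq:logistic} for $\eps=\eps_0$, and put $c_0=2\sigma/\alpha$. If $c_0\le c_*$, set $\gamma=0$. Otherwise, the tangent to $h_{\eps_0}$ at $c_0$ lies above $h_{\eps_0}$ on $[0,\infty)$. It is then a positive multiple of $c\mapsto\gamma+c$ for some $\gamma\ge0$. Define
\[
f(x)=\inf_{c>0}\frac{\gamma+c}{h_x(c)},\qquad\Phi(x)=\Big(\frac1x-1\Big)f(x).
\]
In both cases \eqref{eq:fixed} gives
\begin{align}\label{eq:Phi0}
\Phi(\eps_0)=\gamma\alpha+2\sigma,
\end{align}
where $\gamma\alpha$ means zero if $\gamma=0$. The function $f$ is an infimum of affine functions, so it is concave. It is bounded on $[0,1]$, and $f\le1+\tau^2$ if $\gamma=0$.

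We claim that $\Phi$ is convex on $(0,1]$. Let $b(c)=c/(e^c-1)$. Then $(\log b)'\le-1/2$, and
\[
-(\log b)''=\frac1{c^2}-\frac1{4\sinh^2(c/2)}=\sum_{j\ge1}\frac{2(4\pi^2j^2-c^2)}{(4\pi^2j^2+c^2)^2}\le\frac1{12}.
\]
Thus $2(\log b)''+((\log b)')^2>0$, which says that $\sqrt b$ is convex. The function $(e^c-1)^{-1/2}$ is log-convex, and hence convex. Therefore $p(c)=\sqrt{(\gamma+c)/(e^c-1)}$ is convex, being the Euclidean norm of two nonnegative convex functions. It follows that $p(c)^2/v$ is jointly convex in $(c,v)$ for $v>0$, and so
\[
\Psi(v)=\inf_{c>0}\big\{\gamma+c+(1+\tau^2)p(c)^2/v\big\}
\]
is convex. Direct substitution gives
\[
\Phi(x)=\big(\tau^2/x+1-\tau^2-x\big)\,\Psi(\tau^2+x).
\]
Both factors are nonnegative, nonincreasing and convex on $(0,1]$, which proves the claim.

Let ${\sf l}$ be a supporting line of $\Phi$ at $\eps_0$. Its slope is negative, because $\Phi(1)=0<\Phi(\eps_0)$. Put $T(x)=\min\{f(x)/x,\,C\}$ with $C=2\max\{{\sf l}(0),\sup f\}$. Checking $x<1/2$ and $x\ge1/2$ separately gives
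\begin{align}\label{eq:T}
{\sf l}(x)\le(1-x)T(x),\qquad xT(x)\le f(x)\qquad(0<x\le1).
\end{align}

\paragraph{Step 2: reduction to a random matrix.}
Take any separate format and learner, with error $\eps$. Apply Lemma \ref{lem:lin} with $K=\lfloor\sqrt d\rfloor$, and put $m=d-k$. Let $z'_i\in\reals^m$ be the rows of $X'$, and define
\begin{gather*}
\hat z_i=\E[z'_i\mid\cF_k],\qquad\omega_i=\frac{\|\hat z_i\|^2}{m},\qquad D_i=\frac{\E[\|z'_i-\hat z_i\|^2\mid\cF_k]}{m},\\
\xi_i=\omega_i+D_i-1,\qquad\psi_i=\xi_i-\log D_i\ \ge\ \omega_i .
\end{gather*}
Because the format is separate, the rows are independent given $\cF_k$. The conditional law of row $i$ has divergence at least $m\psi_i/2$ from $\normal(0,I_m)$. Also, $\xi_i$ is a conditional expectation of $\|z'_i\|^2/m-1$. By \eqref{eq:info},
\begin{align}\label{eq:budget}
\sum_i\E\psi_i\le\frac{2s}m,\qquad\sum_i\E\xi_i^2\le\frac{2n}m=o(d).
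\end{align}
With $\hat X'=\E[X'\mid\cF_k]$, the conditional expectation of $\cL_{\Lambda'}(X',B)$ is
\[
\frac1m\|B\hat X'-I\|_F^2+\tr\big(B\diag(\tau^2+D_i)B^\sT\big).
\]
Minimizing over $B$ gives
\begin{align}\label{eq:G}
\eps+o(1)\ge\bar\eps:=\frac1m\E\tr G,\qquad G=\Big(I+\sum_iv_iv_i^\sT\Big)^{-1},\qquad v_i=\frac{\hat z_i}{\sqrt{m(\tau^2+D_i)}}.
\end{align}

\paragraph{Step 3: leaving out one image.}
Condition on the seed and on the $k$ revealed directions. The vectors $v_i$ are then independent. Let $\bar G$ be the conditional mean of $G$, and let $G_i$ be $G$ with the $i$-th term omitted.

For a unit vector $a$, Jensen's inequality gives $\E\langle a,v_i\rangle^4\le3/(m^2\tau^4)$. The matrix $G_i$ has norm at most one and is independent of $v_i$. By the Sherman--Morrison formula,
\[
\E\big(a^\sT(G-G_i)a'\big)^2\le\frac{3}{m^2\tau^4}
\]
for all unit vectors $a,a'$. Together with the Efron--Stein inequality, this yields
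\begin{align}\label{eq:conc}
\E\big(a^\sT(G_i-\bar G)a'\big)^2\le\frac{6(n+1)}{m^2\tau^4}=o(1).
\end{align}

We now average over the conditioning as well. From \eqref{eq:T} and the identity $I-G=\sum_iG_iv_iv_i^\sT/(1+v_i^\sT G_iv_i)$, we get
\[
m\,{\sf l}(\bar\eps)\le\E\tr\big(T(\bar G)(I-G)\big)=\sum_i\E\frac{v_i^\sT T(\bar G)G_iv_i}{1+v_i^\sT G_iv_i}.
\]
Replace $G_i$ by $\bar G$ on the right. By \eqref{eq:conc}, conditional independence and boundedness of $T$, the total change is at most
\[
o(1)\sum_i\E\big(\|v_i\|^2+\|v_i\|^4\big).
\]
This is $o(d)$ by \eqref{eq:budget}, since $\|v_i\|^2\le\omega_i/\tau^2$ and $\omega_i^2\le2\omega_i+4\xi_i^2$.

For $v_i\ne0$, put $\chi_i=v_i^\sT\bar Gv_i/\|v_i\|^2\in(0,1]$. Terms with $v_i=0$ contribute nothing. By \eqref{eq:T} and concavity of $f$, we have $v_i^\sT T(\bar G)\bar Gv_i\le\|v_i\|^2f(\chi_i)$. Therefore
\begin{align}\label{eq:sum}
m\,{\sf l}(\bar\eps)\le\sum_i\E\frac{\omega_if(\chi_i)}{\tau^2+D_i+\omega_i\chi_i}+o(d).
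\end{align}

\paragraph{Step 4: the contribution of one image.}
Drop the index $i$. For every small enough $\delta>0$, we claim that
\begin{align}\label{eq:scalar}
\frac{\omega f(\chi)}{\tau^2+D+\omega\chi}\le\frac{1+\delta}{1-\delta}(\gamma+\psi)+C_\delta\xi^2 .
\end{align}
There are three cases.
\begin{enumerate}
\item If $|\xi|\ge\delta^2$, the left side is at most $(1+|\xi|)\sup f/\tau^2\le C_\delta\xi^2$.
\item Suppose $|\xi|<\delta^2$ and $D\ge1-\delta$. If $\gamma=0$, then $f\le1+\tau^2$, and the left side is at most $\omega/(1-\delta)\le\psi/(1-\delta)$. If $\gamma>0$, then $\omega\le2\delta$ makes the left side at most $\gamma$ for small $\delta$.
\item Suppose $|\xi|<\delta^2$ and $D<1-\delta$. Put $c=-\log D$. Then $\omega\le(1+\delta)(1-D)$ and $\psi\ge(1-\delta)c$. The left side is at most $(1+\delta)f(\chi)h_\chi(c)\le(1+\delta)(\gamma+c)$.
\end{enumerate}
This proves \eqref{eq:scalar}. Insert it in \eqref{eq:sum}, use \eqref{eq:budget}, and divide by $m$. Letting $d\to\infty$ and then $\delta\to0$, we obtain from \eqref{eq:Phi0}
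\[
\limsup{\sf l}(\bar\eps)\le\gamma\alpha+2\sigma={\sf l}(\eps_0).
\]
Since ${\sf l}$ has negative slope, $\liminf\bar\eps\ge\eps_0$. The theorem follows from \eqref{eq:G}. \qed

\subsection{Proof of Proposition \ref{prop:poly}}

Use the channel \eqref{eq:gibbs} with $\mu=-2d^2\sigma_\all'(\eps)$ and $a_j=a=d(1/\eps-1)$. Let $\bar s=\sum_j\E\,\KL(Q_j\|P_j)$. The proof of Theorem \ref{thm:main}$(a)$ gives
\[
2\bar s+\mu\,\E\cL_\Lambda\le F(\mu)+O(d^2/C),
\]
while \eqref{eq:linconv} gives $\E\cL_\Lambda\ge R(\bar s)$. By strict convexity of $\sigma_\all$, the pair $(\bar s/d^2,\E\cL_\Lambda)$ is within $\delta/2$ of $(\sigma_\all(\eps),\eps)$ when $C$ is large. It remains to simulate this channel efficiently. We do so in short pieces, as in \cite{HPH}.

\paragraph{Simulating one piece.}
We use the Poisson construction of \cite{LE}. Let $Q\ll P$. The seed contains independent candidates $Z_i\sim P$ and the arrival times $t_i$ of a unit-rate Poisson process. The index $N$ that minimizes $t_i/\frac{{\rm d}Q}{{\rm d}P}(Z_i)$ satisfies $Z_N\sim Q$ and $\E\log N\le\KL(Q\|P)+O(1)$. The minimum value is exponential with mean one. If ${\rm d}Q/{\rm d}P\le r$, the search can stop when $t_i$ exceeds $r$ times the current minimum. It then examines $O(r)$ candidates on average.

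Rescale $B$ so that its entries are standard Gaussian under the $P_j$. Send its columns in order, in pieces of at most $b=\lceil\log d\rceil$ entries. Given $X$, the rows are independent Gaussian vectors with common covariance $(I+a\Sigma/n)^{-1}$. Hence, given $X$ and the earlier pieces, a piece of column $i$ has law $\normal(m,vI)$ with
\[
(1+a\Sigma_{ii}/n)^{-1}\le v\le1 .
\]
Simulate it with $P=\normal(0,(1+\eta)I)$, where $\eta=\delta/(2C)$, and write the index in the Elias delta code.

\paragraph{Storage.}
By the chain rule, the expected divergences of the pieces sum to at most $\bar s+nd\eta/2=\bar s+\delta d^2/4$. There are $O(d^2/b)$ pieces. By Jensen's inequality, the total coding overhead is $O(d^2b^{-1}\log b)=o(d^2)$.

\paragraph{Running time.}
The density ratio for a piece is at most $((1+\eta)/v)^{b/2}e^{\|m\|^2/(2\eta)}$. Since $\Sigma_{ii}=\|z_i\|^2/d+\tau^2$, the variance $v$ is bounded below by a constant except with exponentially small probability.

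Before rescaling, $\E[B\mid X]=d^{-1}X^\sT(\Sigma+(n/a)I)^{-1}$, which has operator norm at most $\frac12\sqrt{a/(dn)}$. After rescaling, each of its columns thus has norm $O(\sqrt d)$, and has a rotation-invariant law in $\reals^d$. The vector $m$ consists of at most $b$ coordinates of such a column, plus independent centered Gaussian variables of variance at most one. Consequently $\|m\|^2=O(\log d)$ with probability at least $1-d^{-3}$.

By a union bound, with probability $1-O(1/d)$ the bound on every density ratio is at most $d^{C'}$, for some constant $C'$. If a piece violates this bound, the encoder writes a stop symbol and the learner outputs zero. This adds $O(1)$ nats per piece to the storage and $O(1/d)$ to the error. The remaining computations are linear algebra on matrices of size $O(d)$. \qed

\end{document}
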